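# THE EXACT WORST-CASE VALUE OF KNOWING THE SHIFT FOR SELECTIVE PREDICTION UNDER NORMALIZED DENSITY-RATIO BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A robust selective predictor commits to one acceptance region for every deployment distribution satisfying $1/\Gamma\le dQ/dP\le\Gamma$. We determine how much its worst-case guarantee can improve if it is told $Q$ and allowed to randomize. Consider a loss in $[0,1]$ and a class of acceptance regions closed under unions and intersections, such as score thresholds. If an oracle over this class attains risk $\alpha$ and coverage $c$ for every $Q$, then the robust frontier of fixed deterministic regions at risk $r$ is at least $(1-\lambda_\Gamma\alpha/r)\,c$, where

$$\lambda_\Gamma=1+\frac{\Gamma^2-1}{\big(1+\sqrt{\Gamma^2+\Gamma}\big)^2}<2 .$$

For every $\Gamma>1$ and every ratio $\alpha/r$, this tradeoff is exact. Finite populations with three score values approach it as the risk targets tend to zero. Both statements also hold for binary loss under pure covariate shift. In particular, knowing the shift lowers the smallest achievable worst-case risk by at most the factor $\lambda_\Gamma$, which is about 1.252 at $\Gamma=2$. Without closure of the class, the sharp factor is $\Gamma$. Under general non-reciprocal weight bounds, no universal constant exists.

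## 1 INTRODUCTION

Selective prediction trades *coverage*, the probability of answering, against *selective risk*, the mean loss of the answers given (Chow, 1970; El-Yaniv & Wiener, 2010). Anonymous (2026) computes the exact worst-case selective risk of a fixed selector under a normalized two-sided density-ratio bound. This yields a robust frontier: the largest coverage that a score threshold can guarantee at a given risk. The calculation for each threshold is sharp. The frontier, however, describes only systems that commit to one deterministic threshold before the shift occurs.

Other systems may do better, because normalization makes the worst shift depend on the selector. The adversary has a fixed amount of mass to place. Against a strict threshold, it prefers to hide spare mass among rejected inputs. Against a permissive threshold, it may need that same mass on accepted inputs of moderate loss. It cannot do both. Section 6 gives a four-point population with $\Gamma=2$ on which every nonempty threshold has worst-case risk above $0.10$, so the frontier at that target is zero. A mixture of two thresholds has worst-case risk below $0.084$ and coverage above $0.39$. A system with target data has further options.

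This raises the question: *how far can any system move the robust frontier, even with complete knowledge of the deployment distribution?* We answer it exactly. The risk formula of Anonymous (2026) allows shift to inflate risk by a factor close to $\Gamma^2$. In the worst case over shifts, less than a factor of two in the smallest achievable risk is due to not knowing the shift.

We make three contributions.

- **A lower bound for all methods using the class.** For a class closed under unions and intersections, one deployment distribution limits all of its members and their mixtures simultaneously (Theorem 1). The bound therefore holds regardless of the source or target data available. It follows from a rounding theorem for randomized selectors (Theorem 2).
- **Matching examples.** Explicit populations approach the entire tradeoff for every $\Gamma>1$, as the targets tend to zero (Theorem 3). Further examples show that neither closure nor the reciprocal form of the weight bounds can be dropped (Proposition 2).
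- **Calibration against the oracle.** With observed losses and a finite threshold grid, a source-only procedure attains the tradeoff once the sample size exceeds an explicit bound. No margin condition on the thresholds is needed (Proposition 3).

The new ingredient is a pointwise inequality that converts one dual certificate for a randomized selector into risk and coverage certificates for its level sets. Duality, level-set decomposition, and the minimax theorem are classical.

## 2 RELATED WORK

**Selective prediction under shift.** The closest work is Anonymous (2026), whose ambiguity set and frontier we use. Its Theorem 2 evaluates a given selector under bounded loss. It does not compare the frontier with methods that randomize or adapt to the shift. Weighted conformal and PAC methods exploit known or estimated importance weights (Tibshirani et al., 2019; Park et al., 2022; Bai & Jin, 2026). Liu et al. (2026) study risk and coverage certification for a fixed target under a one-sided ratio bound, and separate known from unknown weights in sample complexity. Our comparison concerns population guarantees that must hold for every admissible target.

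**Randomization and adaptivity in robust optimization.** Randomized decisions can outperform deterministic ones under ambiguity (Delage et al., 2019). Delage & Saif (2022) bound this benefit in mixed-integer problems by the gap to a convex relaxation. Bertsimas & Goyal (2010) prove factor-two guarantees for static solutions of two-stage problems with symmetric right-hand-side uncertainty. Our ambiguity set is a form of budgeted uncertainty (Bertsimas & Sim, 2003). Here, however, the objective is a ratio and is paired with a coverage requirement. We know of no earlier sharp comparison for this problem.

**Duality and rounding.** Our starting formula is the dual representation of conditional value-at-risk (Rockafellar & Uryasev, 2002), which is equivalent to the upper-tail formula in Anonymous (2026). Decomposition into level sets underlies the Lovász extension (Lovász, 1983). It is lossless when the resulting variables are comonotone (Schmeidler, 1986), as they are for binary loss under joint shift. For general losses they are not comonotone, and $\lambda_\Gamma$ measures the resulting loss.

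## 3 PROBLEM AND SCOPE

Let $Z\sim P$, let $\ell(Z)\in[0,1]$ be the loss of a fixed predictor, and fix $\Gamma>1$. The admissible deployment distributions are

$$\mathcal Q_\Gamma=\{Q:\ w=dQ/dP\in[1/\Gamma,\Gamma],\ \mathbb E_Pw=1\}.$$

This notation covers two models. For *joint shift*, $Z=(X,Y)$ and $\ell$ is the realized loss. For *pure covariate shift*, $Z=X$ and $\ell(X)$ is the conditional mean loss. In the second model, binary errors give rise to arbitrary values of $\ell$ in $[0,1]$. Each frontier below is computed within the chosen model.

A selector is a measurable function $a$ of the input, with values in $[0,1]$, giving the probability of answering. Its coin is drawn afresh and is unaffected by the shift. Set

$$C_Q(a)=\mathbb E_Qa,\qquad R_Q(a)=\frac{\mathbb E_Q[a\ell]}{\mathbb E_Qa},\qquad C_\Gamma(a)=\inf_QC_Q(a),\qquad R_\Gamma(a)=\sup_QR_Q(a).$$

Infima and suprema over $Q$ range over $\mathcal Q_\Gamma$. A selector is *nonempty* if $\mathbb E_Pa>0$. Otherwise its risk is zero by convention.

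A class $\mathcal A$ of $\{0,1\}$-valued selectors is a *lattice* if it contains the zero selector and is closed under pointwise minima and maxima. Examples include the thresholds of a score together with reject-all, the monotone rules based on several scores, and all deterministic selectors. Write $\operatorname{co}\mathcal A$ for the mixtures $\int a_\omega\,\mu(d\omega)$ of jointly measurable families in $\mathcal A$.

**Definition 1 (Robust and oracle frontiers).** For targets $r,\alpha>0$, let

$$\mathcal C_\Gamma(r)=\sup\{C_\Gamma(a):a\in\mathcal A,\ R_\Gamma(a)\le r\},$$

$$\mathcal O_\Gamma(\alpha)=\inf_Q\ \sup\{C_Q(a):a\in\operatorname{co}\mathcal A,\ R_Q(a)\le\alpha\}.$$

For thresholds, $\mathcal C_\Gamma$ is the score-restricted frontier of Anonymous (2026). The oracle sees $Q$ before choosing, so $\mathcal O_\Gamma(\alpha)\ge\mathcal C_\Gamma(\alpha)$. We also compare the smallest achievable risks,

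$$r_{\rm det}=\inf_{a\in\mathcal A}\sup_QR_Q(a),\qquad r_{\rm or}=\sup_Q\inf_{a\in\operatorname{co}\mathcal A}R_Q(a),$$

where both infima are over nonempty selectors, assumed to exist.

## 4 THE EXACT ORACLE TRADEOFF

Define

$$\kappa=\frac1{\Gamma+1},\qquad \sigma=\frac1{\sqrt{\Gamma(\Gamma+1)}},\qquad \lambda_\Gamma=1+\frac{1-1/\Gamma}{(1+\sigma)^2}.\tag{1}$$

This is the constant in the abstract. It increases from 1 to 2 as $\Gamma$ increases from 1 to infinity.

**Theorem 1 (Oracle bound).** *Let $\mathcal A$ be a lattice and $r>0$. There is $Q^*\in\mathcal Q_\Gamma$ such that*

$$C_{Q^*}(a)\Big(1-\frac{\lambda_\Gamma R_{Q^*}(a)}{r}\Big)\le\mathcal C_\Gamma(r)\qquad\text{for every }a\in\operatorname{co}\mathcal A.\tag{2}$$

*Consequently, for every $\alpha>0$,*

$$\mathcal C_\Gamma(r)\ge\Big(1-\frac{\lambda_\Gamma\alpha}{r}\Big)_+\mathcal O_\Gamma(\alpha),\qquad r_{\rm det}\le\lambda_\Gamma\,r_{\rm or}.\tag{3}$$

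The distribution $Q^*$ does not depend on the selector. Equation (2) therefore constrains every possible output of a procedure that selects from $\operatorname{co}\mathcal A$, even if it has exact importance weights or unlimited target labels.

*Proof idea.* Put $\beta=r/\lambda_\Gamma$. The left side of Equation (2) equals $\mathbb E_{Q^*}[a(1-\ell/\beta)]$, which is bilinear in the selector and the distribution. By minimax duality, a failure of the bound would produce a fixed mixture whose worst-case payoff exceeds $\mathcal C_\Gamma(r)$. The next theorem turns that mixture into a deterministic selector beyond the frontier, a contradiction. See Section A.3.

**Theorem 2 (Rounding risk and coverage together).** *Let $a$ be any selector and $\beta>0$. Suppose that*

$$V:=\inf_Q\mathbb E_Q[a(1-\ell/\beta)]>0.$$

*Then some level set $a_\theta=\mathbb I\{a>\theta\}$, with $0\le\theta<1$, satisfies*

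$$\sup_Q\mathbb E_Q[a_\theta(\ell-\lambda_\Gamma\beta)]\le-\beta V,\qquad C_\Gamma(a_\theta)\ge V.\tag{4}$$

*In particular, $R_\Gamma(a_\theta)\le\lambda_\Gamma\beta$.*

*Proof idea.* The normalization constraint has a single multiplier $\nu$. When $\nu\ge0$, level sets below $\nu$ receive a certificate that uses normalization, and the remaining level sets receive one that ignores it. The average certificate is bounded pointwise by the certificate for $a$. Convexity reduces this comparison to a quadratic inequality, which determines $\lambda_\Gamma$. When $\nu<0$, it suffices to discard the lowest levels and ignore normalization. See Section A.2.

**Theorem 3 (Sharpness).** *Fix $\Gamma>1$, and let $\mathcal A$ be either the thresholds of a score or all deterministic functions of it.*

*(i) For every $c<\lambda_\Gamma$, there are a finite population, a two-valued score, a number $\beta>0$, and a nonempty mixture $a$ of thresholds such that*

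$$R_\Gamma(a)\le\beta,\qquad R_\Gamma(a')>c\beta\quad\text{for every nonempty }a'\in\mathcal A.$$

*(ii) For every $\xi>0$,*

$$\inf\frac{\mathcal C_\Gamma(r)}{\mathcal O_\Gamma(\xi r)}=(1-\lambda_\Gamma\xi)_+,$$

*where the infimum is over targets $r$ and finite populations with at most three score values and $\mathcal O_\Gamma(\xi r)>0$.*

*Both parts hold for bounded loss under joint shift and for binary loss under pure covariate shift.*

*Proof idea.* The high-score cell has mass $\kappa$ and mostly moderate losses. The low-score cell has mostly zero losses. Both contain rare losses equal to one. The adversary defeats the strict threshold by downweighting the moderate losses, and defeats full acceptance by upweighting them. A suitable mixture makes it indifferent between these choices. Part (ii) adds a small lossless cell, whose unused risk budget the oracle spends on that mixture. See Section A.4.

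The mixture in part (i) uses no target information, and the oracle in part (ii) uses only three target score frequencies. Thus a bound valid against complete knowledge of $Q$ is approached with very little knowledge. Section A.4 also shows that part (i) persists with a continuous score. The limiting factor two persists when the score ranks its cells correctly by source risk.

**Binary loss under joint shift.** In this special case, comonotonic additivity removes the rounding loss. We record this classical consequence for comparison.

**Proposition 1 (Binary joint shift).** *If $\ell(Z)\in\{0,1\}$ and $r\in(0,1)$, Theorem 1 holds with $\lambda_\Gamma$ replaced by 1.*

The smallest risk given by the binary envelope of Anonymous (2026) therefore cannot be improved by an oracle over the same lattice. The gap in Theorem 3 requires intermediate losses or, under covariate shift, intermediate conditional error probabilities.

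**Role of the assumptions.** A constant bound does not follow from minimax duality alone.

**Proposition 2 (Neither assumption can be dropped).**

*(i) For an arbitrary class of deterministic selectors, $r_{\rm det}\le\Gamma r_{\rm or}$. The factor $\Gamma$ is sharp, already for two disjoint regions and binary loss.*

*(ii) Let $J\ge2$ be an integer and $\varepsilon=1/(2^J-1)$. If the weight interval is replaced by $[1-\varepsilon,J+1]$, there is a threshold problem with $r_{\rm or}>0$ and $r_{\rm det}\ge(J/9)\,r_{\rm or}$.*

The proofs of both propositions are in Sections A.5 and A.6.

## 5 FINITE-SAMPLE CALIBRATION

Equation (4) leaves a margin in the risk constraint, which allows the rounded selector to be recognized from source data. Let $\mathcal A$ consist of reject-all and $K$ fixed nested selectors $a_1,\ldots,a_K$. Suppose that their values and the losses $\ell(Z_i)$ are observed on $n$ i.i.d. source examples. Put $\psi(y)=\max\{\Gamma y,y/\Gamma\}$, and for $r,\delta\in(0,1)$ define

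$$\widehat\Phi_k=\min_{\nu\in\mathbb R}\Big\{\frac1n\sum_{i=1}^n\psi\big(a_k(Z_i)(\ell(Z_i)-r)+\nu\big)-\nu\Big\},\qquad \epsilon_n=\Gamma\sqrt{\frac{\log(2K/\delta)}{2n}}.$$

Return the most permissive selector with $\widehat\Phi_k\le-\epsilon_n$, or reject all inputs if there is none.

**Proposition 3 (Source-only oracle guarantee).** *With probability at least $1-\delta$, the returned selector $\widehat a$ satisfies $R_\Gamma(\widehat a)\le r$. On the same event,*

$$C_\Gamma(\widehat a)\ge(1-\lambda_\Gamma\alpha/r)\,\mathcal O_\Gamma(\alpha)$$

*for every $\alpha>0$ such that $(r/\lambda_\Gamma-\alpha)\,\mathcal O_\Gamma(\alpha)\ge2\epsilon_n$.*

*Proof idea.* The empirical robust expectations are uniformly accurate to $\epsilon_n$. Theorem 2 supplies a threshold with margin at least $2\epsilon_n$, and that threshold passes the test. See Section A.7.

The recovery result of Anonymous (2026, Proposition 3) applies to thresholds that clear a margin. Here the existence of such a threshold follows from the oracle's performance.

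## 6 NUMERICAL ILLUSTRATION

All numbers in this section are evaluations of formulas. The constant $\lambda_\Gamma$ is approximately 1.145, 1.252, 1.501, and 1.750 at $\Gamma=1.5$, 2, 4, and 10. At $\Gamma=2$, an oracle that always attains risk $0.04$ and coverage $c$ implies a robust frontier of at least $0.499c$ at risk $0.10$.

Most of the extremal gap is already visible at this target.

Table 1: **A population whose robust frontier is zero at $\Gamma=2$ and $r=0.10$.**

| Score | Loss | Source mass |
|---|---|---|
| High | 1 | 3/750 |
| High | 0.06 | 226/750 |
| Low | 1 | 21/750 |
| Low | 0 | 500/750 |

Accepting only high scores has worst-case risk at least $12.78/119>0.107$. Accepting only low scores has risk at least $42/292>0.143$. Full acceptance has risk at least $75.12/750=0.10016$.

Now accept high scores always and low scores with probability $2/7$. Lemma 1 below, with multiplier $0.024$, gives

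$$\sup_Q\mathbb E_Q[a(\ell-0.084)]\le\frac{2\,(3\cdot0.94+21\cdot2/7)}{750}-0.024<0.$$

This rule has worst-case risk below $0.084$. Its worst-case coverage is $2/7+(5/7)(229/1500)>0.39$.

## 7 DISCUSSION AND CONCLUSION

Normalization can prevent one shift from being worst for all thresholds. For lattice classes and reciprocal weight bounds, Equation (3) describes exactly how much this can matter. Randomization and target information can yield positive coverage where the robust frontier is zero. They cannot reduce the smallest worst-case risk by more than $\lambda_\Gamma$.

**Limitations.** The oracle is evaluated at its worst deployment distribution, and target information may help much more at a particular one. The predictor and the selector class are the same on both sides of the comparison. Sharpness is over all risk targets and is approached as they tend to zero; we do not determine the best constant at a fixed target. The examples for the coverage tradeoff use discrete scores. Finally, Proposition 3 requires observed values of $\ell$. It does not estimate the covariate-shift frontier from single binary labels, since $\ell$ is then an unobserved conditional mean.

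## A DEFERRED PROOFS

Throughout, $\mathbb E=\mathbb E_P$, $\lambda=\lambda_\Gamma$, $B=\Gamma-1/\Gamma$, and $\Phi(H)=\sup_Q\mathbb E_QH$. The function

$$\psi(y)=\max\{\Gamma y,y/\Gamma\}=y/\Gamma+By_+$$

is convex, increasing, positively homogeneous, and $\Gamma$-Lipschitz.

Since $\Gamma\kappa+(1-\kappa)/\Gamma=1$, it is admissible to assign weight $\Gamma$ to source mass $\kappa$ and weight $1/\Gamma$ to the rest. We call this *boosting* that mass. Boosting part of an atom means giving the atom the corresponding average weight.

### A.1 ROBUST EXPECTATIONS

**Lemma 1 (Dual formula).** *For bounded measurable $H$ and every $\nu\in\mathbb R$,*

$$\Phi(H)\le\mathbb E\psi(H+\nu)-\nu.\tag{5}$$

*Equality holds whenever $P(H>-\nu)\le\kappa\le P(H\ge-\nu)$. Such a $\nu$ exists, and $-\nu$ lies between the essential infimum and supremum of $H$.*

*Proof.* For admissible $w$, we have $\mathbb E[wH]=\mathbb E[w(H+\nu)]-\nu$ and $wy\le\psi(y)$. This proves the inequality. For equality, let $-\nu$ be an upper $\kappa$-quantile of $H$. Set $w=\Gamma$ above it and $w=1/\Gamma$ below it. The quantile condition allows a constant weight in $[1/\Gamma,\Gamma]$ on $\{H=-\nu\}$ that gives $\mathbb Ew=1$. Then $w(H+\nu)=\psi(H+\nu)$. The location of $-\nu$ follows from $0<\kappa<1$. □

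### A.2 ROUNDING

*Proof of Theorem 2.* Divide the loss by $\beta$. We may then assume $\beta=1$, with $\ell$ bounded and nonnegative. Define

$$\gamma=(1+\sigma)^{-2},\qquad g=\lambda-1=(1-1/\Gamma)\gamma,\qquad h(\ell)=\max\{\ell-\lambda,-1\}.$$

Thus $0<g<\gamma<1$. Choose $\nu$ as in Lemma 1 for $H=a(\ell-1)$. Since $H\ge-1$, we have $\nu\le1$.

We will construct an interval $I\subseteq[0,1)$ and bounded, jointly measurable functions $D_\theta(z)$ such that

$$\max\{\Phi(a_\theta(\ell-\lambda)),\ \Phi(-a_\theta)\}\le\mathbb ED_\theta\qquad(\theta\in I),\tag{6}$$

$$\int_ID_\theta\,d\theta\le\psi(a(\ell-1)+\nu)-\nu\qquad\text{pointwise}.\tag{7}$$

These properties suffice. Taking expectations in Equation (7) gives $\int_I\mathbb ED_\theta\,d\theta\le-V<0$. The interval has length at most one, so some $\theta\in I$ has $\mathbb ED_\theta\le-V$. Equation (6) then gives both claims, because $\Phi(-a_\theta)=-C_\Gamma(a_\theta)$.

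Note first that $D_\theta=a_\theta\psi(h(\ell))$ always satisfies Equation (6). This follows from Equation (5) with multiplier zero, since $h(\ell)\ge\ell-\lambda$ and $h(\ell)\ge-1$.

**Case 1: $0\le\nu\le1$.** Let $I=[0,1)$, put $f(\ell)=-1+\ell/\Gamma+B(\ell-\gamma)_+$, and set

$$D_\theta=\begin{cases}(\Gamma-1)(1-a_\theta)+a_\theta f(\ell),&\theta<\nu,\\ a_\theta\psi(h(\ell)),&\theta\ge\nu.\end{cases}$$

It remains to check Equation (6) for $\theta<\nu$.

- For $-a_\theta$, use multiplier 1 in Equation (5). The integrand $\psi(1-a_\theta)-1$ equals $\Gamma-1$ on rejection and $-1\le f(\ell)$ on acceptance.
- For $a_\theta(\ell-\lambda)$, use multiplier $\mu=\lambda-\gamma=1-\gamma/\Gamma\in(0,1)$. The integrand equals $(\Gamma-1)\mu\le\Gamma-1$ on rejection and $\psi(\ell-\gamma)-\mu=f(\ell)$ on acceptance.

We now prove Equation (7). At a point where $a\le\nu$, the bound $f(\ell)\le\Gamma\ell-1$ gives

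$$\int_ID_\theta\,d\theta=(\Gamma-1)(\nu-a)+af(\ell)\le\Gamma(\nu-a+a\ell)-\nu.$$

This is the required right side, because $\nu-a+a\ell\ge0$.

At a point where $a>\nu$, the integral equals $\nu f(\ell)+(a-\nu)\psi(h(\ell))$. Put $t=1-\nu/a\in(0,1]$. After adding $\nu$ and dividing by $a$, Equation (7) becomes

$$F(\ell):=(1-t)\big[\ell/\Gamma+B(\ell-\gamma)_+\big]+t\,\psi(h(\ell))\le\psi(\ell-t).\tag{8}$$

The function $F$ is convex and $\Gamma$-Lipschitz. The right side is affine on $[0,t]$ and has slope $\Gamma$ on $[t,\infty)$. It therefore suffices to check $\ell=0$ and $\ell=t$.

At zero, both sides equal $-t/\Gamma$. At $t$, the right side is zero, and

$$\Gamma F(t)=(1-t)\big[t+(\Gamma^2-1)(t-\gamma)_+\big]-t\min\{\lambda-t,1\}.$$

If $t\le\gamma$, this is nonpositive because $\min\{\lambda-t,1\}\ge1-t$. If $t>\gamma$, then $t>g$ and the minimum equals $\lambda-t$. Hence

$$\begin{aligned}\frac{\Gamma F(t)}t&=(\Gamma^2-1)\Big(1+\gamma-t-\frac\gamma t\Big)-g\\&\le(\Gamma^2-1)(1-\sqrt\gamma)^2-g=(\Gamma^2-1)\sigma^2\gamma-g=0.\end{aligned}$$

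This proves Equation (8).

**Case 2: $\nu<0$.** Put $b=-\nu$ and $\theta_0=(\Gamma-1)b$. Take $I=[\theta_0,\infty)\cap[0,1)$ and $D_\theta=a_\theta\psi(h(\ell))$. We must show that

$$(a-\theta_0)_+\psi(h(\ell))\le\psi(a(\ell-1)-b)+b.$$

If $a\le\theta_0$, the left side is zero. The right side is at least $\psi(-a-b)+b=(\theta_0-a)/\Gamma\ge0$.

Otherwise, put $x=b/a$, so that $0<(\Gamma-1)x<1$. The claim becomes

$$(1-(\Gamma-1)x)\,\psi(h(\ell))\le\psi(\ell-1-x)+x.$$

The left side is again convex and $\Gamma$-Lipschitz, so it suffices to check $\ell=0$ and $\ell=1+x$. Equality holds at zero. At $1+x$, we have $h(1+x)=x-g$ and the right side is $x$. The inequality is immediate if $x\le g$. If $x>g$, then $(\Gamma-1)g<1$, and the left side divided by $x$ equals

$$\Gamma\big(1-(\Gamma-1)x\big)\Big(1-\frac gx\Big)\le\Gamma\Big(1-\sqrt{(\Gamma-1)g}\Big)^2,$$

by the arithmetic–geometric mean inequality. Since $\sigma\le1/\sqrt\Gamma$,

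$$\sqrt{(\Gamma-1)g}=\frac{\Gamma-1}{\sqrt\Gamma(1+\sigma)}\ge\sqrt\Gamma-1\ge1-\frac1{\sqrt\Gamma}.$$

Thus $0<1-\sqrt{(\Gamma-1)g}\le1/\sqrt\Gamma$, and the preceding bound is at most one. This proves Equation (7) in the remaining case. □

### A.3 ORACLE BOUND

*Proof of Theorem 1.* Put $\beta=r/\lambda$ and $U_Q(a)=\mathbb E_Q[a(1-\ell/\beta)]$. The admissible weights form a convex, weak-* compact subset of $L^\infty(P)$, and each $U_Q(a)$ is weak-* continuous in the weight.

Fix a nonempty finite family $\mathcal F\subseteq\mathcal A$. The vectors $(U_Q(a))_{a\in\mathcal F}$ form a compact convex set. The finite-dimensional minimax theorem gives

$$\min_Q\max_{a\in\mathcal F}U_Q(a)=\max_{a\in\operatorname{co}\mathcal F}\min_QU_Q(a)=:V.\tag{9}$$

Let $a=\sum_i\mu_ia_i$ attain the right side. For $\theta\ge0$,

$$\{a>\theta\}=\bigcup_{S:\ \sum_{i\in S}\mu_i>\theta}\ \bigcap_{i\in S}\{a_i=1\},$$

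so $a_\theta\in\mathcal A$. If $V>0$, Theorem 2 gives a member of $\mathcal A$ with robust risk at most $r$ and robust coverage at least $V$. Hence $V\le\mathcal C_\Gamma(r)$. The same inequality is immediate if $V\le0$.

The weak-* closed sets $\{Q:U_Q(a)\le\mathcal C_\Gamma(r)\}$, indexed by $a\in\mathcal A$, therefore have the finite intersection property. By compactness they share a point $Q^*$. Fubini's theorem extends the inequality to $\operatorname{co}\mathcal A$, proving Equation (2).

Applying Equation (2) to selectors with $R_{Q^*}(a)\le\alpha$ proves the first part of Equation (3). For the second part, let $0<r<r_{\rm det}$. Then $\mathcal C_\Gamma(r)=0$, so every nonempty mixture has $R_{Q^*}(a)\ge r/\lambda$. Let $r$ increase to $r_{\rm det}$. The case $r_{\rm det}=0$ is immediate. □

### A.4 SHARPNESS

*Proof of Theorem 3(i).* We use a parameter $p\in[\kappa,1-\kappa]$. The theorem needs only $p=\kappa$. For small $\beta>0$, put

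$$s=\sqrt{p/\Gamma},\qquad t=\frac\beta{1+s},\qquad r_0=\beta\Big(1+\frac{1-1/\Gamma}{(1+s)^2}\Big),$$

$$e_1=\frac{pr_0-\kappa t}{\Gamma^2},\qquad e_2=\frac{r_0}\Gamma-\kappa t-e_1.$$

At $p=\kappa$, we have $s=\sigma$ and $r_0=\lambda\beta$. Since $B\kappa=1-1/\Gamma$,

$$\Gamma e_2=(1-s^2)r_0-(1-1/\Gamma)t=\frac{(1-p)r_0}\Gamma+(1-1/\Gamma)(r_0-t).\tag{10}$$

Both $e_1$ and $e_2$ are positive constant multiples of $\beta$. For small $\beta$, the following masses define a population.

| Score | Mass at loss 1 | Mass at loss $t$ | Mass at loss 0 |
|---|---|---|---|
| High | $e_1$ | $\kappa-e_1$ | $p-\kappa$ |
| Low | $e_2$ | 0 | $1-p-e_2$ |

There are three nonempty deterministic functions of the score. In the following estimates, $\Gamma$ and $p$ are fixed and $\beta\to0$.

*High scores only.* Boost the accepted unit losses, and complete the boost within the low cell, whose mass is $1-p\ge\kappa$. The risk is

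$$\frac{\Gamma e_1+t(\kappa-e_1)/\Gamma}{\Gamma e_1+(p-e_1)/\Gamma}=r_0-O(\beta^2).$$

*Low scores only.* Boost the accepted unit losses, and complete the boost within the high cell, whose mass is $p\ge\kappa$. By Equation (10), the risk is

$$\frac{\Gamma e_2}{\Gamma e_2+(1-p-e_2)/\Gamma}\ge r_0-O(\beta^2).$$

*Full acceptance.* Boost all unit losses and mass $\kappa-e_1-e_2$ at loss $t$. The risk is at least

$$\Gamma(e_1+e_2)+\Gamma t(\kappa-e_1-e_2)=r_0-O(\beta^2).$$

Now let $a=1$ on high scores and $a=b:=s/(1+s)$ on low scores. This is a mixture of the two nonempty thresholds. Use the multiplier $\nu=b\beta=\beta-t$. The variable $a(\ell-\beta)+\nu$ takes the values $1-t$, $0$, and $-t$ on the high cell, and $b$ and $0$ on the low cell. Lemma 1 and Equation (10) give

$$\begin{aligned}\Phi(a(\ell-\beta))&\le\Gamma e_1-t(p-\kappa)/\Gamma+b(\Gamma e_2-\beta)\\&=s^2(r_0-t)+b\big[(1-s^2)r_0-(1-1/\Gamma)t-\beta\big]\\&=b\big[(1+s)(r_0-\beta)-(1-1/\Gamma)t\big]=0.\end{aligned}$$

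The last line uses $s^2=bs(1+s)$, $(1+s)t=\beta$, and the definition of $r_0$. Hence $R_\Gamma(a)\le\beta$. Taking $p=\kappa$ and $\beta$ small proves part (i).

For the covariate-shift version, let $X$ identify the atom and draw a Bernoulli loss with the listed mean. Selectors depend only on the score, and all calculations are unchanged. □

*Proof of Theorem 3(ii).* Theorem 1 gives the lower bound. If $\xi>1/\lambda$, apply part (i) with $1/\xi<c<\lambda$ and $r=c\beta$. Then $\mathcal C_\Gamma(r)=0$, while $\xi r>\beta$ gives $\mathcal O_\Gamma(\xi r)>0$.

Suppose that $\xi\le1/\lambda$, and choose $0<c'<c<\lambda$. Take the population and mixture $a$ from part (i), with $\beta$ small. Set $r=c\beta$, $\beta'=r/c'>\beta$, and $\alpha=\xi r$. Then $\alpha/\beta'=c'\xi<1$.

Add a cell $A_0$ with the highest score, zero loss, and mass $\varepsilon$. Multiply the old masses by $1-\varepsilon$, and extend $a$ by zero on $A_0$. By Lemma 1, $\Phi$ is continuous in the masses, being a minimum of jointly continuous functions over a compact range of multipliers. The following strict inequalities hold at $\varepsilon=0$ and therefore persist for small $\varepsilon>0$:

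- $\Phi(a'(\ell-r))>0$ for every deterministic function $a'$ of the score that accepts an old cell;
- $\Phi(a(\ell-\beta'))<0$.

The first implies that $\mathcal C_\Gamma(r)=\inf_QQ(A_0)>0$.

Given $Q$, write $q=Q(A_0)$ and choose $y$ so that

$$y\,\mathbb E_Qa=\frac{q\alpha}{\beta'-\alpha}.$$

For small $\varepsilon$, we have $y\le1$ uniformly in $Q$. Indeed, $q\le\Gamma\varepsilon$, while $\mathbb E_Qa\ge\mathbb Ea/\Gamma$ is bounded away from zero. The selector $\mathbb I_{A_0}+ya$ is nondecreasing in the score, so it is a mixture of thresholds. Its coverage is $q\beta'/(\beta'-\alpha)$. Its loss mass is at most $\beta'q\alpha/(\beta'-\alpha)$, so its risk is at most $\alpha$. Thus

$$\mathcal O_\Gamma(\alpha)\ge\frac{\mathcal C_\Gamma(r)}{1-c'\xi}.$$

Letting $c'$ increase to $\lambda$ completes the proof. □

**Continuous scores.** In part (i), break ties with an independent uniform variable included in $Z$, and hence subject to shift. A deterministic function $a'$ of the refined score accepts source fractions $(f_1,f_2)$ of the two cells, independently of the loss within each cell. By Lemma 1, $\Phi(a'(\ell-c\beta))$ is a minimum of affine functions of $(f_1,f_2)$ and is therefore concave. It vanishes at $(0,0)$ and is positive at the other three corners of $[0,1]^2$. It is consequently positive everywhere except at the origin. The bound for the mixture $a$ is unchanged.

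**Correctly ranked scores.** Take $p=1-\kappa$ and $\Gamma\ge2$. The source risk of the high cell is at most $r_0/\Gamma^2+(1-\Gamma^{-2})t/\Gamma$. That of the low cell equals $r_0-(1-\Gamma^{-2})t$. The second exceeds the first by at least $(1-\Gamma^{-2})(r_0-t-t/\Gamma)$. This is positive because

$$\frac{r_0}t=1+s+\frac{1-1/\Gamma}{1+s}>\frac32\ge1+\frac1\Gamma.$$

Here $s=(\Gamma+1)^{-1/2}$, so $r_0/\beta$ still tends to two as $\Gamma\to\infty$.

### A.5 BINARY JOINT SHIFT

*Proof of Proposition 1.* Let $H=a(\ell-r)$ and suppose that $V=-\Phi(H)/r>0$. For binary $\ell$,

$$H_\theta:=a_\theta(\ell-r)=\chi_\theta(H),\qquad \chi_\theta(y)=(1-r)\mathbb I\{y>\theta(1-r)\}-r\mathbb I\{y<-\theta r\}.$$

Each $\chi_\theta$ is nondecreasing. Let $w$ and $\nu$ be optimal for $H$ in Lemma 1. The same $w$ attains Equation (5) for $H_\theta$ with multiplier $-\chi_\theta(-\nu)$. Therefore $\Phi(H)=\int_0^1\Phi(H_\theta)\,d\theta$, and some $\theta$ has $\Phi(H_\theta)\le-rV$. Since $H_\theta\ge-ra_\theta$, this also gives $C_\Gamma(a_\theta)\ge V$. Theorem 2 thus holds with constant one, and Section A.3 applies. □

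### A.6 NECESSITY OF THE ASSUMPTIONS

*Proof of Proposition 2(i).* Fix $0<r<r_{\rm det}$ and put $v=1+(\Gamma-1)\mathbb I\{\ell>r\}$. The weight $v/\mathbb Ev$ is admissible. Checking $\ell>r$ and $\ell\le r$ separately gives $v(\ell-r/\Gamma)\ge\psi(\ell-r)$. For every nonempty $a\in\mathcal A$,

$$\mathbb E[va(\ell-r/\Gamma)]\ge\mathbb E\psi(a(\ell-r))\ge\Phi(a(\ell-r))>0.$$

By linearity, every nonempty mixture has risk at least $r/\Gamma$ under this weight. Let $r$ increase to $r_{\rm det}$.

For sharpness, let the class consist of two complementary regions of mass $1/2$, with an independent Bernoulli loss of small mean $q$. Boosting the errors in one region and completing the boost in the other gives $r_{\rm det}\ge\Gamma^2q/(\Gamma^2q+1-q)$. Under any $Q$, one region has mass at least $1/2$ and error mass at most $\Gamma q/2$. Hence $r_{\rm or}\le\Gamma q$. The resulting lower bound on the ratio tends to $\Gamma$ as $q\to0$. □

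*Proof of Proposition 2(ii).* Use $J$ cells in decreasing score order, with masses $p_j=2^{j-1}\varepsilon$. In cell $j$, an atom of mass $\varepsilon/J$ has loss $p_j$, and the rest has loss zero.

The threshold accepting cells $1,\ldots,j$ has source coverage less than $2p_j$. Mix $(1-\varepsilon)P$ with mass $\varepsilon$ at the positive-loss atom of cell $j$. This distribution is admissible, and it gives risk at least $\varepsilon p_j/(2p_j+\varepsilon)\ge\varepsilon/3$. Thus $r_{\rm det}\ge\varepsilon/3$.

Let $a=2^{1-j}$ on cell $j$, which is a mixture of thresholds. Every admissible $Q$ has $\mathbb E_Qa\ge(1-\varepsilon)J\varepsilon$. The positive-loss atoms have total $Q$-mass at most $1-(1-\varepsilon)^2\le2\varepsilon$, and $a\ell=\varepsilon$ on each of them. Since $\varepsilon\le1/3$,

$$r_{\rm or}\le\frac{2\varepsilon}{(1-\varepsilon)J}\le\frac{3\varepsilon}J.$$

Finally, $r_{\rm or}>0$ because every cell has positive source risk. □

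### A.7 SOURCE-ONLY CALIBRATION

*Proof of Proposition 3.* Each $H_k=a_k(\ell-r)$ takes values in $[-r,1-r]$, an interval of length one. The Dvoretzky–Kiefer–Wolfowitz inequality states that an empirical distribution function satisfies $\mathbb P(\|\widehat F-F\|_\infty>x)\le2e^{-2nx^2}$ (Massart, 1990). By a union bound, with probability at least $1-\delta$, all $K$ empirical distribution functions are within $\epsilon_n/\Gamma$ of their population counterparts.

On this event, integration by parts shows that the empirical and population means of $\psi(H_k+\nu)$ differ by at most $\epsilon_n$, for every $k$ and $\nu$. Lemma 1 gives $|\widehat\Phi_k-\Phi(H_k)|\le\epsilon_n$. Every selector that passes therefore has robust risk at most $r$.

Put $\beta=r/\lambda$, and let $\alpha$ satisfy the stated condition. For every $Q$, Definition 1 implies

$$\max_{a\in\mathcal A}\mathbb E_Q[a(1-\ell/\beta)]\ge(1-\alpha/\beta)\,\mathcal O_\Gamma(\alpha)=:V_0>0.$$

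Equation (9) and Theorem 2 yield a grid selector $a_k$ with $C_\Gamma(a_k)\ge V_0$ and $\Phi(H_k)\le-\beta V_0\le-2\epsilon_n$. This selector passes. The returned selector accepts a superset of its inputs, so its robust coverage is at least $V_0$. □
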